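# Exact limits for merging uniform inductive learners by case distinction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zilles proved that the union of two uniformly learnable description sets is uniformly learnable if the sets are easy to tell apart, for instance if both are r. e. We determine how far theorems of this kind can be extended. A case distinction is a sequence of arbitrary, possibly overlapping sets of labels. It is admissible if, under every recursive labelling of descriptions, an effective sequence of successful meta-learners, one for each case, can always be merged.

For the criteria *Ex*, *Bc*, *Cons*, *Total* and *Cex* with an acceptable hypothesis space, a case distinction is admissible if and only if it has a $\Sigma_2$ system of pairwise intersecting finite quorums, in a sense defined below. If the described numberings must serve as hypothesis spaces, then for each of Zilles's criteria except $Bc$ and $Bc^*$ a single applicable case has to be selected, either computably or in the limit. For pairwise disjoint cases we classify all her criteria in all three models of uniform learning. As a consequence, one r. e. set suffices for merging consistent learners in the restricted and the ordinary model but not in the extended model. For conform learners the opposite holds.

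## 1 Introduction

In inductive inference [6] a machine reads the values of a recursive function and tries to find a program for it. Uniform learning adds a second input, namely a description of the class from which the function is taken. A meta-learner has to solve every learning problem in a given set of descriptions.

One way to build a powerful meta-learner is to divide the problems into cases, design an expert for each case, and merge the experts. The last step may fail, since uniformly learnable sets are not closed under union. Zilles [12] therefore gave sufficient conditions for merging and based her strong separation results on them. By her Theorem 17, two learnable sets can be merged if one is recursive or both are r. e. For $Ex$, $Bc$ and $Bc^*$ one r. e. set is enough. Her Theorem 18 carries part of the last statement over to consistent learning, and her Theorem 20 refutes it for bounded mind changes.

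These conditions concern only the division into cases, and not the problems being divided. We ask for the *weakest* condition of this kind. We allow infinitely many cases, arbitrary overlaps, and sets of any complexity. The results are as follows.

- For $Ex$, $Bc$, $Cons$, $Total$ and $Cex$ in an acceptable numbering, the exact condition is the existence of a $\Sigma_2$ quorum system (Theorem 9). The main step is a lower bound which extracts quorums from an arbitrary merged learner.
- For the same criteria we find all pairs of arithmetical classes which guarantee learnable unions (Corollary 12). Two $\Sigma_2$ sets can be merged, and so can two $\Pi_2$ sets, but one of each in general cannot.
- In restricted uniform learning, apart from $Bc$ and $Bc^*$, one competent expert must be singled out (Theorem 14).
- For disjoint cases we determine the exact condition for every criterion and model in [12] (Theorem 15). This settles where Zilles's theorem on one r. e. set holds (Corollary 16).
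- Zilles's Property $\gamma$ also inspects the examples. For disjoint sets describing singleton classes, it is the weakest merging condition for uniform $Ex$- and $Bc$-learning that is inherited by refinements (Theorem 17).

The closest earlier work is Section 4 of [12]. The classical non-union theorem is due to Barzdin [3] and Blum and Blum [4], and Jain, Kötzing and Stephan [7] study classes which can be united with every learnable class. Pitt and Smith [9] showed that a finite $Ex$- or $Bc$-team with a successful majority can be replaced by one machine. Finite teams with other success patterns, and the resulting laws for unions, are treated in [1,2]. In these team results the pattern is finite and fixed in advance. Here it may be infinite and may vary non-effectively with the problem.

Several ingredients are borrowed. Our positive results use the familiar amalgamation of finitely many programs, cf. [5,9]. The elementary steps which force a learner into an error come from [3,4,12]. The new part of the lower bound is the way these steps are coordinated with infinitely many experts.

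## 2 Preliminaries

### 2.1 Notations

For recursion theory see [10]. We write $f[x]$ for $(f(0),\dots,f(x))$ and identify strings with finite functions. The length of $\sigma$ is $|\sigma|$, and $\sigma b^\infty$ is $\sigma$ continued by the constant $b$. Finite sets are given by canonical indices, and $\langle\cdot,\cdot\rangle$ is a recursive pairing bijection. A *numbering* is a two-place partial-recursive function $\psi$, viewed as a list $\psi_0,\psi_1,\dots$ We fix an acceptable numbering $\tau$.

### 2.2 Inductive inference models

An inductive inference machine (IIM) is a partial-recursive map from strings to hypotheses.

**Definition 1** *Let $f$ be recursive, let $\psi$ be a numbering, and let the IIM $M$ be defined on every $f[x]$. Put $g_x=\psi_{M(f[x])}$. With respect to $\psi$, $M$ learns $f$ in the sense of*

- *$Bc$, if $g_x=f$ for almost all $x$;*
- *$Bc^*$, if for almost all $x$ the function $g_x$ agrees with $f$ on almost all arguments;*
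- *$Ex$, if the numbers $M(f[x])$ converge to a $\psi$-program for $f$.*

*Four criteria add to $Ex$ a demand on every $x$:*

- *$Cons$: $f[x]\subseteq g_x$;*
- *$Conf$: no defined value of $g_x$ contradicts $f[x]$;*
- *$Total$: $g_x$ is total;*
- *$Cex$: $g_x=f$ or $g_x\not\subseteq f$.*

*Finally, $Ex_m$ is $Ex$ with at most $m$ mind changes, where the sign ? may be output before the first hypothesis.*

For the other criteria an output ? counts as undefined. A $Total$-learner is a $Cex$-learner, and a $Cons$-learner is a $Conf$-learner.

Fix a three-place acceptable numbering $\varphi$. Each *description* $d$ yields a numbering $\varphi^d$. The total functions in $\varphi^d$ form the *recursive core* $R_d$. A *meta-IIM* $M$ has $d$ as an additional input, and $M_d$ is the resulting IIM. A sequence $(M^i)$ of meta-IIMs is *effective* if $M^i_d(\sigma)$ is partial-recursive in $i,d,\sigma$.

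**Definition 2** [12] *Let $I$ be one of the criteria above. A meta-IIM $M$ succeeds at $d$ for $resUniI$, $UniI$, or $extUniI$, if $M_d$ $I$-learns all of $R_d$ with respect to $\varphi^d$, to $\tau$, or to some numbering depending on $d$, respectively. For each such* type *$L$, a set $D$ belongs to $L$ if one meta-IIM succeeds at every $d\in D$.*

We use two known results.

**Fact 3** *(1) (Harrington, see [5]) The class of all recursive functions is $Bc^*$-learnable. Hence every description set is in $UniBc^*$ and $extUniBc^*$.*

*(2) [11] If $R_d$ is $Bc$-learnable for every $d\in D$, then $D\in extUniBc$.*

## 3 The model of merging by cases

### 3.1 Definitions

A *case distinction* is any sequence $A=(A_i)_{i\ge0}$ of sets of numbers. Finite tuples are padded with empty sets. Throughout,
$$U=\bigcup_i A_i,\qquad S(n)=\{i\mid n\in A_i\}.$$
Think of $n$ as the label of a problem, and of $S(n)$ as the experts guaranteed to solve it.

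**Definition 4** *$A$ is* admissible *for a type $L$ if the following holds for every recursive $h$ and every $D\subseteq h^{-1}(U)$. If there is an effective sequence $(M^i)$ such that each $M^i$ succeeds for $L$ on $D\cap h^{-1}(A_i)$, then $D\in L$.*

The labelling $h$ removes accidents of the numbering $\varphi$, such as a case describing only empty cores. The hypotheses of [12, Theorem 17] are preserved under recursive preimages, so they are conditions of this kind. For finitely many cases, effectivity of the sequence is no restriction.

**Definition 5** *A* computable selector *for $A$ is a partial-recursive $s$ with $s(n)\in S(n)$ for all $n\in U$. A* limit selector *is a recursive $s$ such that $\lim_t s(n,t)$ exists and lies in $S(n)$ for all $n\in U$.*

*A* quorum system *for $A$ is a $\Sigma_2$ set $Q$ of pairs $(n,F)$, with $F$ finite, such that for each $n\in U$ the family $Q_n=\{F\mid (n,F)\in Q\}$ satisfies:*

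*(Q1) any two members of $Q_n$, distinct or not, intersect;*

*(Q2) every $\Sigma_2$ set $C\supseteq S(n)$ includes a member of $Q_n$.*

If $S(n)$ is itself $\Sigma_2$, in particular if it is finite, then (Q2) says that $S(n)$ includes a quorum. Example 13 shows that this simpler demand is too strong in general.

Given $Q$, fix a recursive predicate $\rho$ with $F\in Q_n\iff\exists w\forall t\,\rho(n,F,w,t)$. Call $(F,w)$ *valid* for $n$ if $\forall t\,\rho(n,F,w,t)$. Invalidity is r. e.

### 3.2 Helpful results

**Lemma 6** *Every quorum system satisfies*

*(Q1′) every member of $Q_n$ meets $S(n)$, for all $n\in U$.*

*Conversely, if some $\Sigma_2$ set satisfies (Q1′) and (Q2), then $A$ has a quorum system.*

*Proof.* If $F\in Q_n$ missed $S(n)$, then by (Q2) the complement of $F$ would include a member of $Q_n$. This contradicts (Q1).

For the converse we use the "crumbling wall" construction of [8]. Enumerate $Q_n$ as a finite or infinite list $F_0,F_1,\dots$ with oracle $\emptyset'$, uniformly in $n$. Let $Q'_n$ consist of the finite sets $G$ which, for some $j$, include $F_j$ and meet each of $F_0,\dots,F_{j-1}$. Then $Q'$ is $\Sigma_2$.

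Let $n\in U$. All $F_j$ are nonempty by (Q1′). If $G,G'\in Q'_n$ have witnesses $j\le j'$, then $G'$ meets $F_j\subseteq G$. This gives (Q1). A $\Sigma_2$ superset of $S(n)$ includes some $F_j$ and meets all earlier sets. This gives (Q2). □

**Lemma 7** *(1) If the $A_i$ are pairwise disjoint, then $A$ has a quorum system iff it has a limit selector.*

*(2) Let $A=(A_0,\dots,A_{k-1})$ and $X_F=\{n\mid S(n)=F\}$. Then $A$ has a quorum system iff for all disjoint nonempty $F,G\subseteq\{0,\dots,k-1\}$ some $\Sigma_2$ set includes $X_F$ and misses $X_G$.*

*Proof.* *ad (1).* Given a limit selector, put $\{i\}$ into $Q_n$ if $s(n,t)=i$ for almost all $t$. Conversely, for $n\in U$ the set $S(n)$ is the unique singleton in $Q_n$. Let $s(n,t)=i$ for the least $\langle i,w\rangle$ such that $(\{i\},w)$ has not been listed as invalid for $n$ within $t$ steps.

*ad (2).* Given $Q$, take the set of all $n$ such that $F$ includes a member of $Q_n$. Conversely, let $V_{F,G}$ be the separating sets. By the reduction theorem for $\Sigma_2$ we may shrink $V_{F,G}$ and $V_{G,F}$ to disjoint $\Sigma_2$ sets with the same union. They still include $X_F$ and $X_G$, respectively. Put a nonempty $F\subseteq\{0,\dots,k-1\}$ into $Q_n$ if $n\in V_{F,G}$ for all nonempty $G\subseteq\{0,\dots,k-1\}$ disjoint from $F$. Then (Q1) holds, and $S(n)\in Q_n$ for $n\in U$. □

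The lower bounds follow a common pattern. Let $(P^e)$ be an effective list of all meta-IIMs. Suppose that an algorithm builds a numbering from parameters $e,n,c$ and a description $d$. The recursion theorem, applied with a padded s-m-n function, gives a recursive function $fp$ with the following properties. It is strictly increasing in the code of $(e,n,c)$, and for $d=fp(e,n,c)$ the numbering built is $\varphi^d$ itself. So the range of $fp$ is recursive, and $e,n,c$ can be computed from $d$.

We call the algorithm a *trap* for $L$ if $P^e$ never succeeds for $L$ at $fp(e,n,c)$. When describing a trap we write $P$ for $P^e_d$.

**Lemma 8** *Let $A$ be admissible for $L$. Given a trap for $L$ and an effective sequence $(N^i)$, there is an $e$ such that for all $n\in U$ and all $c$, some $N^i$ with $i\in S(n)$ fails for $L$ at $fp(e,n,c)$.*

*Proof.* Let $h(fp(e,n,c))=n$, and let $h$ be $0$ elsewhere. Let $D$ consist of those $fp(e,n,c)$, $n\in U$, at which all $N^i$ with $i\in S(n)$ succeed. By admissibility some $P^e$ succeeds on $D$. For this $e$, no $fp(e,n,c)$ is in $D$. □

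## 4 Results on merging by quorums

**Theorem 9** *Let $I\in\{Ex,Bc,Cons,Total,Cex\}$. A case distinction is admissible for $UniI$ if and only if it has a quorum system.*

The two directions are Propositions 10 and 11. The first covers some further types needed in Section 5.

**Proposition 10** *$A$ has a quorum system if it is admissible for one of the following types:*

*(a) $UniI$ with $I\in\{Ex,Bc,Cons,Total,Cex\}$;*

*(b) $extUniI$ with $I\in\{Ex,Conf,Total,Cex\}$;*

*(c) $resUniI$ with $I\in\{Bc,Bc^*\}$.*

*Only singleton cores are needed in (a) and (c), and cores of at most two functions in (b).*

*Proof.* We diagonalize in stages. At time $t$, the experts in a finite set $F_t$ assume that every stage will end, and all others assume that the current stage is the last. If a stage never ends, only the experts remaining in $F_t$ can fail. These will form a quorum.

Say that $c$ *signals* $i$ at time $t$ if a pair $\langle i,y\rangle$ enters the $c$-th r. e. set at step $t$. Let $C_c$ be the set of all $i$ signalled only finitely often. Every $\Sigma_2$ set is of the form $C_c$.

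*Construction for $(e,n,c)$.* At time $t$ there is a current stage $k(t)$ and a finite set $F_t$. Start with $k(0)=0$, $\sigma_0=(0)$ and $F_0=\{0\}$. Stage $k$ runs one of the following dovetailed searches, according to the part being proved.

- (a) Find $x\ge 0$ with $\tau_{P(\sigma_k0^x)}(|\sigma_k|+x)=0$. Put $\sigma_{k+1}=\sigma_k0^x1$.
- (b) Find $b\in\{0,1\}$ and $x\ge1$ such that $P(\sigma_k)$ and $P(\sigma_kb^x)$ are defined and different. Put $\sigma_{k+1}=\sigma_kb^x$.
- (c) Find $x\ge1$ with $P(\sigma_k0^x)=2k+1$. Put $\sigma_{k+1}=\sigma_k0^x$.

At time $t$ perform one step of the search of stage $k=k(t)$.

*Case A.* The search succeeds. Put $k(t+1)=k+1$ and $F_{t+1}=\{0,\dots,k+1\}$.

*Case B.* Otherwise put $k(t+1)=k$. Obtain $F_{t+1}$ from $F_t$ by deleting the numbers signalled by $c$ at time $t$.

Let $B=\{0,1\}$ in (b), and $B=\{0\}$ otherwise. Define
$$\varphi^d_0=\bigcup_t\sigma_{k(t)},\qquad \varphi^d_{2k+1+b}=\bigcup\{\sigma_kb^t\mid k(t)=k\}\quad(b\in B).$$
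All other programs compute the empty function. *End construction.*

Call the run *infinite* if every stage ends. Otherwise call it *finite*. In a finite run the sets $F_t$ only shrink during the last stage, so they have a limit $F_\infty$.

*Claim (i). The construction is a trap.*

In an infinite run $R_d=\{\varphi^d_0\}$. On this function $P$ outputs infinitely many wrong $\tau$-programs in (a). It changes its mind infinitely often in (b). It infinitely often outputs a $\varphi^d$-program with finite domain in (c).

If $k$ is the last stage, then $R_d=\{\sigma_kb^\infty\mid b\in B\}$. In (a), no $P(\sigma_k0^x)$ is a correct $\tau$-program. In (b), $P$ is undefined on an initial segment of a target, or it converges to the same number on two different targets. In (c), no $P(\sigma_k0^x)$ with $x\ge1$ is a $\varphi^d$-program with infinite domain. *qed (i).*

*Claim (ii). In a finite run $F_\infty\subseteq C_c$. In an infinite run each $i\in C_c$ lies in almost all $F_t$.*

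A number outside $C_c$ is signalled during the last stage, if there is one. A number $i\in C_c$ stays in $F_t$ throughout every stage $k\ge i$ which begins after its last signal. *qed (ii).*

Call $i$ *spared* if the run is infinite and $i\in C_c$, or if the run is finite and $i\notin F_\infty$.

*Claim (iii). There is an effective sequence $(N^i)$ such that $N^i$ succeeds at $d$ whenever $i$ is spared.*

For (c), let $N^i_d(f[t])$ be $0$ if $i\in F_t$, and $2k(t)+1$ otherwise. If $i$ is spared, this converges to a correct $\varphi^d$-program by (ii).

For (a) and (b), define for $s\ge0$ and $b\in\{0,1\}$
$$\eta_{2s+b}=\begin{cases}\sigma_{k(t)}b^\infty,&\text{if $t\ge s$ is least with } i\notin F_t,\\ \varphi^d_0,&\text{if there is no such } t.\end{cases}$$
This is partial-recursive uniformly in $d$ and $i$: copy $\sigma_{k(t)}$ for $t=s,s+1,\dots$ until $i\notin F_t$, and then append $b^\infty$.

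Let $i$ be spared. In an infinite run $\varphi^d_0$ is total, so all functions in $\eta$ are total. By (ii), $\eta_{2s+b}=\varphi^d_0$ for large $s$. In a finite run the first alternative always applies, and for large $s$ it yields $\sigma_kb^\infty$ with $k$ the last stage. In both situations $\eta$ is a total numbering containing $R_d$.

Let $N^i_d$ output a fixed $\tau$-program for the first function in $\eta$ consistent with the data. This is identification by enumeration [6]. It converges correctly with total and consistent hypotheses, and so meets all criteria in (a) and (b). *qed (iii).*

Now take $e$ from Lemma 8. For every $n\in U$ and every $c$, some member of $S(n)$ is not spared in the run $(e,n,c)$. Define
$$F\in Q_n\iff \exists c\,\exists t_0\,\forall t\ge t_0\ \big[\,k(t)=k(t_0)\text{ and }F_t=F\text{ in the run }(e,n,c)\,\big].$$
The matrix is recursive, so $Q$ is $\Sigma_2$.

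Let $n\in U$. If $F\in Q_n$, then the witnessing run spares everyone outside $F$. Hence $F$ meets $S(n)$, which is (Q1′).

If $C_c\supseteq S(n)$, then the run $(e,n,c)$ cannot be infinite, since it would spare all of $S(n)$. Its set $F_\infty$ belongs to $Q_n$ and is included in $C_c$ by (ii). This is (Q2), and Lemma 6 completes the proof. □

**Proposition 11** *A case distinction with a quorum system is admissible for $UniI$, for each $I\in\{Ex,Bc,Cons,Total,Cex\}$.*

*Proof.* Let $h$, $D$ and $(M^i)$ be as in Definition 4. Consider $d\in D$, $n=h(d)$ and $f\in R_d$.

Call $i$ *quiet from $r$* if all defined values $M^i_d(f[x])$, $x\ge r$, are $\tau$-programs of subfunctions of $f$. For $I\ne Bc$ require in addition that these values are all equal. A *candidate* is a triple $(F,w,r)$. It is *refuted* if $(F,w)$ is invalid for $n$, or if some $i\in F$ is not quiet from $r$.

The refuted candidates can be enumerated effectively from $d$ and $f$. On input $f[x]$, the merged learner performs $x$ steps of this enumeration, as far as $f[x]$ permits. It selects the least candidate not yet listed.

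The set $C=\{i\mid i\text{ is quiet from some }r\}$ is $\Sigma_2$, because $f$ is recursive. It includes $S(n)$. By (Q2) it includes a member of $Q_n$, so an unrefuted candidate exists. The selection therefore converges to the least unrefuted candidate. By (Q1′), whenever $(F,w)$ is valid, $F$ contains some $j\in S(n)$.

It remains to specify the output when $(F,w,r)$ is selected.

*ad $Bc$.* Output a program which, on argument $y$, runs all computations $\tau_{M^i_d(f[x])}(y)$, $i\in F$, in parallel and returns the first result. For the final candidate and $x\ge r$, no result is wrong. For large $x$ the hypothesis of $M^j_d$ is total. So almost all outputs compute $f$.

*ad $Ex$, $Total$, $Cex$.* If $r>x$, output a program for $f[x]0^\infty$. Otherwise let $g_i=\tau_{M^i_d(f[r])}$ for $i\in F$, where an undefined hypothesis denotes the empty function. Output a program, depending only on $d,F,w,f[r]$, for the following function $H$.

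> Enumerate the graphs of the $g_i$ and copy their pairs into $H$. In parallel, search for evidence that $(F,w)$ is invalid. If such evidence appears, or a pair conflicts with one already copied, stop copying and give $H$ the value $0$ at all remaining arguments.

Either $H$ is total, or $(F,w)$ is valid and $H=\bigcup_{i\in F}g_i$. In the latter situation $H\supseteq g_j$ for some $j\in S(n)$. Thus $H$ is total if $I=Total$. If $I=Cex$, then $H=f$ or $H\not\subseteq f$.

For the final candidate all $g_i$ are subfunctions of $f$. Moreover $g_j=f$, because $M^j_d$ has converged by time $r$. Hence $H=f$, and the outputs converge to a correct program.

*ad $Cons$.* Proceed in the same way, but before outputting the program for $H$ run two tests in parallel.

*Test A.* Compute $H(0),\dots,H(x)$.

*Test B.* Search for a refutation of the selected candidate which uses only $f[x]$.

If Test A stops first and yields $f[x]$, output the program for $H$. If it yields something else, or Test B stops first, output a program for $f[x]0^\infty$. Every output is consistent.

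Suppose Test B never stops. Then $(F,w)$ is valid, and $M^j_d(f[x])=M^j_d(f[r])$ for some $j\in F\cap S(n)$. Hence $g_j\supseteq f[x]$. Since $H$ is total or includes $g_j$, Test A stops. So the learner is defined on $f[x]$. For the final candidate Test B never stops and $H=f$, so convergence is preserved. □

The next consequence concerns plain unions, with no labelling.

**Corollary 12** *Let $I\in\{Ex,Bc,Cons,Total,Cex\}$, and let $\Gamma_0,\Gamma_1$ be among the classes $\Sigma_k,\Pi_k,\Delta_k$, $k\ge1$. The following are equivalent.*

*(1) $D_0\cup D_1\in UniI$ whenever $D_0\in\Gamma_0\cap UniI$ and $D_1\in\Gamma_1\cap UniI$.*

*(2) One of $\Gamma_0,\Gamma_1$ is contained in $\Delta_2$, or both equal $\Sigma_2$, or both equal $\Pi_2$.*

*Proof.* Assume (2). By Theorem 9 and Lemma 7(2), it suffices to find a $\Sigma_2$ set including $D_0\setminus D_1$ and missing $D_1\setminus D_0$, and another with the roles exchanged. If $D_0\in\Delta_2$, take $D_0$ and $\overline{D_0}$; the case $D_1\in\Delta_2$ is symmetric. For two $\Sigma_2$ sets take $D_0$ and $D_1$. For two $\Pi_2$ sets take $\overline{D_1}$ and $\overline{D_0}$.

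If (2) fails, one class contains $\Pi_2$ and the other contains $\Sigma_2$. Use trap (a) with a fixed $c$ such that $C_c=\{0\}$. The descriptions $fp(e,0,c)$ with infinite runs form a $\Pi_2$ set on which $N^0$ succeeds. Those with finite runs form a $\Sigma_2$ set on which $N^1$ succeeds. Every $P^e$ fails on the union. □

With infinitely many cases, merging may be guaranteed although no quorum system places a quorum among the guaranteed experts for every label.

**Example 13** *Let $T=\{2j\mid j\in\emptyset''\}\cup\{2j+1\mid j\notin\emptyset''\}$. Define $A$ by $S(n)=T$ for $n\in\emptyset'''$, and $S(n)=\overline T$ otherwise. For the types in Theorem 9:*

*(1) $A$ is admissible;*

*(2) no quorum system for $A$ has a member of $Q_n$ inside $S(n)$ for every $n$;*

*(3) no tuple $(A_0,\dots,A_{k-1})$ with $k\ge2$ is admissible.*

*Proof.* *ad (1).* The pairs $\{2j,2j+1\}$ satisfy (Q1′). A superset of $S(n)$ which includes no such pair equals $S(n)$. But neither $T$ nor $\overline T$ is $\Sigma_2$, since otherwise $\emptyset''$ would be $\Delta_2$. So (Q2) holds, and Lemma 6 applies.

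*ad (2).* Otherwise we could use oracle $\emptyset''$ to find a member of $Q_n$ inside $T$ or inside $\overline T$. By (Q1′) this would decide whether $n\in\emptyset'''$.

*ad (3).* For this tuple, $S(n)$ takes two disjoint nonempty values, according to whether $n\in\emptyset'''$. As $\emptyset'''$ is not $\Sigma_2$, Lemma 7(2) excludes a quorum system. □

## 5 Results on merging by selection

Proposition 11 builds new programs from those of several experts. In the restricted model this is not allowed, and the exact condition changes.

**Theorem 14** *Let $A$ be any case distinction.*

*(1) For $I\in\{Ex,Cons\}$, $A$ is admissible for $resUniI$ iff it has a limit selector.*

*(2) For $I\in\{Conf,Total,Cex\}\cup\{Ex_m\mid m\ge0\}$, $A$ is admissible for $resUniI$ iff it has a computable selector.*

For disjoint cases all types can be classified.

**Theorem 15** *Let the sets $A_i$ be pairwise disjoint. Then $A$ is admissible for a type iff it has the kind of selector shown below. The entry "none" means that $A$ is always admissible.*

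| $I$ | $resUniI$ | $UniI$ | $extUniI$ |
|---|---|---|---|
| $Ex_m$ | computable | computable | computable |
| $Total$, $Cex$ | computable | limit | limit |
| $Cons$ | limit | limit | computable |
| $Conf$ | computable | computable | limit |
| $Ex$ | limit | limit | limit |
| $Bc$ | limit | limit | none |
| $Bc^*$ | limit | none | none |

Both proofs use the following procedure. It adapts the construction with which Zilles separates $Conf$ from $Cons$ in [12, Theorem 24].

*Probing procedure.* Maintain a binary string $\sigma$. Initially it is empty, and we assign $P$ the dummy value $0$ on it. In round $k\ge0$, first for $b=0$ and then for $b=1$, put $a=2k+b+2$. Let program $2a+1$ produce longer and longer segments of $\sigma ba^\infty$ until $P(\sigma b)$ halts.

If $P(\sigma0)=P(\sigma1)=q$, call $\sigma$ *ambiguous with value $q$*, and replace it by $\sigma0$. Otherwise replace it by $\sigma b$ for the least $b$ with $P(\sigma b)\ne P(\sigma)$. Every even program copies the union $u$ of the strings $\sigma$. Programs $1$ and $3$ stay empty. *End procedure.*

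If the procedure is left undisturbed, it has one of three outcomes.

- (P1) Some $P(\sigma b)$ never halts, and the core is $\{\sigma ba^\infty\}$.
- (P2) The core is $\{u\}$, and $P$ changes its mind infinitely often on $u$.
- (P3) The core is $\{u\}$, $P$ converges on $u$ to some $q$, and almost all initial segments of $u$ are ambiguous with value $q$.

In (P1) and (P2), $P$ fails to $Ex$-learn the core in any numbering. In (P3) all odd programs have finite domain.

Let $G^i$ output $2i$ on binary data, and $2a+1$ once a value $a\ge2$ has appeared. In every outcome $u$ is a subfunction of the target, and $G^i$ succeeds for $resUniConf$.

*Proof of Theorem 14.* *Sufficiency.* A computable selector $s$ suffices for every type: compute $i=s(h(d))$ and run $M^i_d$.

Given a limit selector, proceed as follows on $f[x]$:

> $(*)$ Find the least $t\ge x$ such that, for $i=s(h(d),t)$, the value $q=M^i_d(f[x])$ is computed within $t$ steps. Output $q$.

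For $Cons$ require also that $f[x]\subseteq\varphi^d_q$ is verified within $t$ steps. The search ends, because the limit expert succeeds at $d$. For large $x$ only that expert is consulted. This proves sufficiency in (1), and also for $resUniBc$ and $resUniBc^*$.

*Necessity in (1).* Compute $P(0),P(00),\dots$ one after another. Let $v(t)$ be the last value obtained within $t$ steps, or $0$ if there is none. Put $\varphi^d_i(y)=0$ if $v(t)\ne i$ for some $t\ge y$, and leave it undefined otherwise.

Then $\varphi^d_i=0^\infty$ unless $\lim_t v(t)=i$, in which case $\varphi^d_i$ has finite domain. So $R_d=\{0^\infty\}$, and the construction is a trap. The machine $N^i$ with constant output $i$ fails only if $\lim_t v(t)=i$. For the $e$ of Lemma 8, the functions $v$ of the runs $(e,n,0)$ therefore form a limit selector.

*Necessity in (2).* For each criterion we give a trap, an effective sequence $(N^i)$, and a partial-recursive value $j=j(e,n,c)$ such that $N^i$ succeeds unless $j$ is defined and equals $i$. By Lemma 8, $n\mapsto j(e,n,0)$ is then a computable selector for some $e$.

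First let $I=Ex_m$, or let $I\in\{Total,Cex\}$ and $m=0$. All programs start producing $0^\infty$, while $P(0),P(00),\dots$ are computed in turn. The first $m+1$ distinct programs output by $P$ are stopped forever when they appear. The core is $\{0^\infty\}$.

This is a trap. With at most $m$ mind changes $P$ can only end on a stopped program. Moreover its first hypothesis, if there is one, is a proper subfunction of the target, which violates $Total$ and $Cex$.

Let $j$ be the first component of the first stopped program $\langle j,l\rangle$. On $f[t]$, let $N^i$ output $\langle i,l\rangle$ for the least $l$ such that this program has not been stopped within $t$ steps. Unless $i=j$, at most $m$ programs $\langle i,l\rangle$ are stopped. Then $N^i$ converges correctly with at most $m$ mind changes. For $m=0$ all its hypotheses are correct.

Now let $I=Conf$. Run the probing procedure. At the first ambiguous $\sigma$ with an even value $2j$, let program $2j$ end as the finite function $\sigma1$. Everything else continues from $\sigma0$ as before.

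If this happens, the target extends $\sigma0$, and $P(\sigma0)=2j$ is not conform. If it never happens, then (P1) or (P2) holds, or (P3) holds with $q$ odd. So $P$ always fails. The machine $N^i=G^i$ succeeds unless $i=j$. □

*Proof of Theorem 15.* The entries "none" follow from Fact 3. Computable selectors always suffice.

*The entries "limit".* Necessity follows from Theorem 14, or from Proposition 10 and Lemma 7(1). Sufficiency in the restricted model was shown by $(*)$. In the ordinary model it follows from Theorem 9 and Lemma 7(1).

In the extended model use $(*)$, but output $\langle i,q\rangle$. Let $i_0=\lim_t s(h(d),t)$, and let $\psi$ be a numbering with respect to which $M^{i_0}_d$ succeeds. Interpret $\langle i_0,q\rangle$ as $\psi_q$. Interpret all other pairs as the empty function if $I=Conf$, and as $0^\infty$ if $I\in\{Ex,Total,Cex\}$. The merged learner succeeds with respect to this numbering.

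*The entries "computable".* By Theorem 14, necessity remains to be shown only for $UniConf$, $extUniCons$, $UniEx_m$ and $extUniEx_m$. For each of them we give a trap which may raise an *alarm* with some string $\sigma$. On an alarm all running programs are stopped, and two reserved programs become $\sigma00^\infty$ and $\sigma10^\infty$.

A machine $W$ which waits for the alarm then knows the core. For $Cons$ and $Conf$ it outputs a $\tau$-program for the first of the two functions consistent with the data. For $Ex_m$ it outputs ? until the data are longer than $\sigma$, and then a correct program. So $W$ succeeds whenever there is an alarm. We also give a machine $G$ which succeeds whenever there is none.

This is enough. At $d=fp(e,n,c)$, let $N^i$ act as $G$ if $i=c$, and as $W$ otherwise. Take $e$ from Lemma 8, and let $S(n)=\{i\}$. Since $N^i$ fails for every $c$, the run $(e,n,c)$ raises an alarm exactly when $c=i$. Searching for this $c$ yields a computable selector.

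*ad $UniConf$.* Run the probing procedure. In parallel, search for an ambiguous $\sigma$, with value $q$, such that $\tau_q(|\sigma|)$ is defined. If one is found, raise the alarm with $\sigma$. Then $q$ fails to be conform for $\sigma0$ or for $\sigma1$. Without an alarm, $P$ fails even in (P3), because $\tau_q$ is not total. Let $G$ be $G^0$, with its outputs translated into $\tau$.

*ad $extUniCons$.* Run the probing procedure, and raise the alarm at the first ambiguous $\sigma$. No hypothesis is consistent for both $\sigma0$ and $\sigma1$, so $P$ fails. Without an alarm, (P1) or (P2) holds, and $P$ fails again. In that event the core is a singleton, so a constant machine $G$ succeeds in the extended model.

*ad $UniEx_m$ and $extUniEx_m$.* We follow the construction in [12, Theorem 20]. In stage $0$, one program produces $0^\infty$ until $P$ outputs a number on some initial segment $\sigma$. In each of the stages $1,\dots,m$, two new programs produce $\sigma00^\infty$ and $\sigma10^\infty$. The stage ends when $P$ outputs a number different from $P(\sigma)$ on an initial segment of one of them which extends $\sigma$. That segment becomes the new $\sigma$. The programs of a stage are stopped when it ends. If stage $m$ ends, raise the alarm with $\sigma$.

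After an alarm, $P$ has made at least $m$ mind changes on $\sigma$ and needs another. If a stage never ends, $P$ does not learn the core of that stage in any numbering. So this is a trap for both types.

On $f[t]$, the machine $G$ simulates $t$ steps of the trap. During stage $0$ it conjectures $0^\infty$. In a later stage it conjectures $f[|\sigma|]0^\infty$ once these data are available, and until then it repeats its previous hypothesis. It uses one $\tau$-program per stage. Without an alarm it therefore succeeds with at most $m$ mind changes. □

**Corollary 16** *For a type $L$, consider the assertion of [12, Theorem 17(3)]: if $D_1,D_2\in L$ and one of $D_1$, $\overline{D_2}$, $D_1\setminus D_2$ is r. e., then $D_1\cup D_2\in L$. It holds iff the entry for $L$ in Theorem 15 is not "computable". Where it fails, it fails for disjoint sets with $D_1$ r. e. and $D_1\cup D_2$ recursive.*

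*Proof.* Let $V$ be the given r. e. set and $D=D_1\cup D_2$. Then $D\cap V\subseteq D_1$ and $D\setminus V\subseteq D_2$. Since $(V,\overline V)$ has a limit selector, the positive part follows.

For the negative part, split the range of $fp$, which is recursive and not in $L$. For the alarm traps let $D_1$ consist of the descriptions with an alarm, and $D_2$ of the others. These sets are learned by $W$ and $G$. For the traps of Theorem 14(2) let $D_1$ consist of the descriptions for which $j$ is defined. On $D_1$ compute $j$ and run $N^{j+1}$. On the remaining set $D_2$ run $N^0$. □

In particular, the assumption $D_2\in UniCons$ in [12, Theorem 18(1)] cannot be weakened to $D_2\in extUniCons$.

Finally we consider a condition which reads the examples. Disjoint sets $D_0,D_1$ have *Property $\gamma$* if some recursive $\varepsilon$ satisfies $\lim_x\varepsilon(d,f[x])=i$ for all $d\in D_i$ and $f\in R_d$. By [12, Theorem 23(3)], two such sets in $UniEx$, or in $UniBc$, have their union in the same type. Zilles also gives sets with singleton cores whose union is learnable without Property $\gamma$. We show that such examples never survive all refinements.

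Write $f\otimes g$ for $y\mapsto\langle f(y),g(y)\rangle$, defined on the common domain. Say that $(E_0,E_1)$ *refines* $(D_0,D_1)$ if there is a recursive $h$ with $h(E_i)\subseteq D_i$ such that $d\in E_i$ and $f\otimes g\in R_d$ imply $f\in R_{h(d)}$.

**Theorem 17** *Let $I\in\{Ex,Bc\}$, and let $D_0,D_1\in UniI$ be disjoint and describe only singleton cores. They have Property $\gamma$ iff $E_0\cup E_1\in UniI$ for every refinement with $E_0,E_1\in UniI$.*

*Proof.* Property $\gamma$ passes to refinements by applying $\varepsilon$ to $h(d)$ and the first components of the data. So one direction follows from Zilles's theorem.

For the other, define the *run along $f$* by construction (a) of Proposition 10, with the search condition replaced by
$$\tau_{P(f\otimes\sigma_k0^x)}(|\sigma_k|+x)=\langle f(|\sigma_k|+x),0\rangle .$$
Computations which need an undefined value of $f$ hang. For total $f$ the run produces exactly one total function $g$. It is $\bigcup_k\sigma_k$ if the run is infinite, and $\sigma_k0^\infty$ if $k$ is the last stage. As in Claim (i), $P$ does not $Bc$-learn $f\otimes g$.

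For $d=fp(e,n,c)$, let $\varphi^d$ list all functions $\varphi^n_j\otimes g'$, where $j\ge0$ and $g'$ is a function built in the run along $\varphi^n_j$. If $R_n=\{f\}$, then $R_d=\{f\otimes g\}$. Let $E_i$ consist of those $fp(e,n,c)$, with $n\in D_i$ and $c\in\{0,1\}$, whose run along $f$ is infinite iff $c=i$. Then $(E_0,E_1)$ refines $(D_0,D_1)$.

To learn $E_i$, apply the learner for $D_i$ to $n$ and the first components of the data. Let $p$ be its hypothesis. If $c=i$, conjecture $\tau_p\otimes\bigcup_k\sigma_k$, using the run along $\tau_p$. Otherwise conjecture $\tau_p\otimes\alpha0^\infty$, where $\alpha$ is the string of second components without its trailing zeros. Both methods preserve $Ex$- and $Bc$-convergence, so $E_i\in UniI$.

By assumption some $P^e$ learns $E_0\cup E_1$. For this $e$, no $fp(e,n,c)$ lies in the union. Hence for $n\in D_i$ and $R_n=\{f\}$, the run $(e,n,i)$ along $f$ is finite and the run $(e,n,1-i)$ is infinite. Let $\varepsilon(n,f[x])$ simulate both runs for $x$ steps, as far as $f[x]$ permits. Let it return the $c$ whose run has completed fewer stages, or $0$ in a tie. This converges to $i$. □

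## 6 Conclusions

For five criteria of uniform learning in an acceptable numbering, $\Sigma_2$ quorum systems describe exactly which case distinctions permit merging. No sufficient condition of the kind in Definition 4 can go further, even if all cores are singletons.

For disjoint cases only two nontrivial conditions occur, computable selection and selection in the limit. Which one applies does not follow the order of the criteria. With an acceptable numbering, $Conf$ needs a computable selector, although both the stricter criterion $Cons$ and the more liberal criterion $Ex$ need only a limit selector.

For overlapping cases we have not classified $UniConf$, $UniEx_m$, $resUniBc$, $resUniBc^*$, or the extended types other than $extUniBc$ and $extUniBc^*$. It also remains open whether Theorem 17 holds for arbitrary cores.
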